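# NEGATIVE SPEEDUP: THE COST OF BROADCASTING ONE POLICY IN WORST-CASE TABULAR FEDERATED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In worst-case federated reinforcement learning, $K$ agents seek one policy that performs well in each of their environments. Methods such as AMPO collect data by having all agents execute a common broadcast policy. We show that, under this protocol, the number of episodes that *each* agent needs can grow with $K$. We study layered tabular environments with $S$ states, $A\ge4$ actions, returns in $[0,1]$ and unrestricted heterogeneity, where $S\gtrsim\log K\log\log K$. For $K\ge4$ and $\epsilon\le1/80$, learning an $\epsilon$-optimal Markov policy takes $\tilde\Theta(KS^2A/\epsilon^2)$ episodes per agent. The lower bound holds even when the Lagrangian relaxation is exact and uniform dual weights are optimal. We then allow the output to be a mixture of $B$ Markov policies, still compared with the best single policy. For fixed $B$ and $\epsilon\in(0,1)$ with $\epsilon B$ not an integer, and $S,A=K^{o(1)}$, the cost per agent is $K^{1/\lceil\epsilon B\rceil+o(1)}$. The upper bounds are statistical and do not claim computational efficiency.

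## 1 INTRODUCTION

The appeal of federated reinforcement learning (FRL) is that collaboration reduces the experience each agent must collect. With heterogeneous environments, the size of this benefit depends on the objective. Adaptive minimax policy optimization (AMPO; Anonymous, 2027) targets the smallest of the $K$ local returns. Its server broadcasts a policy, the agents execute it, and the server combines their gradients using dual weights $\lambda$. Its analysis gives a speedup governed by $K_{\rm eff}=1/\sum_k\lambda_k^2\in[1,K]$. In that account, robustness can at worst cancel the benefit of federation.

That speedup concerns stationarity of the reweighted objective. The authors of AMPO note that more structure is needed to connect it to the worst-case return. We ask what *any* algorithm with the same data-collection protocol can guarantee for that return.

The obstacle we identify is exploration. Different environments may require incompatible action sequences before they reveal anything useful. A common policy then serves them essentially one at a time, while the worst-case objective forbids ignoring any of them. A learner can hedge against unexplored environments by drawing one of several policies at the start of each episode. Randomizing independently at each state is not a substitute, because an environment can penalize inconsistent actions.

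We prove the following for layered tabular environments with returns in $[0,1]$. The lower bounds assume $A\ge4$ and $S\gtrsim\log K\log\log K$.

- For $K\ge4$ and $\epsilon\le1/80$, a single Markov policy costs $\tilde\Theta(KS^2A/\epsilon^2)$ episodes per agent. Total experience is therefore quadratic in $K$, even on instances with no duality gap and an optimal weight vector with $K_{\rm eff}=K$.
- A mixture of $B$ Markov policies costs $K^{1/\lceil\epsilon B\rceil+o(1)}$ episodes per agent, when $B$ and $\epsilon\in(0,1)$ are fixed, $\epsilon B$ is not an integer, and $S,A=K^{o(1)}$. A halving algorithm attains this exponent.
- The dependence on $K$ becomes polylogarithmic if the output may have $O(\epsilon^{-1}\log K)$ components, or if agents may explore with different policies.

## 2 RELATED WORK

Linear speedups are known for FRL with a common environment (Khodadadian et al., 2022). For heterogeneous environments (Jin et al., 2022), they are known for stationarity of the average return (Wang et al., 2024) and for global convergence up to a heterogeneity floor (Labbi et al., 2025). AMPO obtains a partial speedup under adaptive weights. Our results are consistent with these guarantees, since they concern global optimality of the worst-case return.

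The closest statistical results for several MDPs concern latent MDPs whose context is revealed after each episode (Kwon et al., 2021; Zhou et al., 2023). For the average return, the regret bound of Zhou et al. corresponds to $\tilde O(KS^2A/\epsilon^2)$ episodes *in total*, and their lower bound is also linear in $K$ on this scale. In multi-distribution learning (Haghtalab et al., 2022), deterministic outputs can be statistically or computationally harder to obtain than randomized ones (Zhang et al., 2024; Larsen et al., 2024). There, however, uniform convergence keeps the sample size per distribution logarithmic in $K$. We know of no earlier result giving polynomial growth per agent for worst-case FRL, or its dependence on the number of mixture components.

Our proofs combine several established ideas. The hard instances use combination locks (e.g., Krishnamurthy et al., 2016), consistency tests for memoryless policies (Littman, 1994), the paired perturbations of Paninski (2008), and moment-matching priors (Lepski et al., 1999; Wu & Yang, 2016). The algorithm draws on median elimination (Even-Dar et al., 2006) and sparsification by sampling (Althöfer, 1994). Proposition 1 and Theorem 1(ii) adapt reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021; Zhang et al., 2021), whose single-environment rate is known. We prove them to keep the paper self-contained.

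## 3 LEARNING FROM A BROADCAST POLICY

### 3.1 PROBLEM SETUP

The $K$ environments share $A$ actions and at most $S$ states, partitioned into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{T-1}$. The unknown kernel $P_k$ of agent $k$ moves from each layer to the next. The layers, the common reward $r$ and the discount $\gamma$ are known. We assume that $R(\tau)=\sum_t\gamma^tr(s_t,a_t)\in[0,1]$ for every path $\tau$ through the layers.

A *Markov policy* is a possibly stochastic rule $\pi(a\mid s)$, and $J_k(\pi)=\mathbb E_{\pi,P_k}R(\tau)$. The objective and the relaxation considered by AMPO have values

$$V^\star=\max_\pi\min_{k}J_k(\pi),\qquad V_{\rm rel}=\min_{\lambda\in\Delta_K}\max_\pi\sum_k\lambda_kJ_k(\pi).\tag{1}$$

A *$B$-mixture* $\mu$ is a probability distribution on at most $B$ Markov policies. One component is drawn for each episode, so $J_k(\mu)=\mathbb E_{\pi\sim\mu}J_k(\pi)$. By the minimax theorem, $V_{\rm rel}$ is the best worst-case return when $B$ is unrestricted. We call $\mu$ *$\epsilon$-optimal* if $\min_kJ_k(\mu)\ge V^\star-\epsilon$, where $\epsilon\in(0,1)$. The benchmark is $V^\star$ for every $B$.

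### 3.2 THE BROADCAST PROTOCOL

At each step $m=1,\dots,n$, the server selects a behavior policy using all previous data. This policy may depend on the history within the current episode, but it is not given the agent's index. Every agent executes it for one episode, with independent randomness. The server observes all $K$ trajectories, labeled by agent.

Let $n_B=n_B(K,S,A,\epsilon)$ be the least $n$ for which some such algorithm outputs an $\epsilon$-optimal $B$-mixture with probability at least $2/3$ on every instance.

AMPO with $M$ rounds and $N$ trajectories per round is a special case with $n=MN$, since its gradient and return estimates are functions of the trajectories. The same holds with any other dual rule, critic or policy parameterization.

### 3.3 CERTIFYING LOCAL RETURNS

For a budget of $n$ steps, set

$$\beta=2S\log(n+1)+2\log(10KSAn).$$

At any time, let $n_k(c)$ count agent $k$'s visits to a pair $c=(s,a)$ outside the last layer. Let $\hat P_k$ be its empirical kernel, chosen arbitrarily at unvisited pairs, and let $\hat J_k$ be the return under $\hat P_k$. Put $u_k(c)=\min\{1,\beta/n_k(c)\}$, which equals one at unvisited pairs, and define

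$$U_k(\pi)=\mathbb E_{\pi,P_k}\Big[1-\prod_{t=0}^{T-2}\big(1-u_k(s_t,a_t)\big)\Big].\tag{2}$$

Let $\hat U_k(\pi)$ be the same expectation under $\hat P_k$. The server can compute $\hat U_k$.

**Proposition 1** (Return Certificate)**.** *With probability at least $9/10$, at all times, for all agents $k$ and all Markov policies $\pi$,*

$$\tfrac14\hat U_k(\pi)\le U_k(\pi)\le4\hat U_k(\pi),\qquad|\hat J_k(\pi)-J_k(\pi)|\le3\sqrt{\hat U_k(\pi)}.$$

The server can thus recognize which returns it knows accurately, including those of policies it has never broadcast.

### 3.4 BROADCAST HALVING

Choose $\ell\in[B]$ such that $\eta:=\epsilon-(\ell-1)/B>0$. Let $\Pi_1$ consist of the Markov policies whose probabilities are multiples of $1/\lceil3SA/\eta\rceil$. The algorithm runs $L=\lceil\log_2|\Pi_1|\rceil$ phases of $n_0$ steps each, with $n_0$ specified in Appendix C.2.

**Data collection (agents).** At each step of phase $j$, the agents execute one policy that the server draws uniformly from $\Pi_j$.

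**Elimination (server).** At the end of the phase, say that agent $k$ *resolves* $\pi$ if $\hat U_k(\pi)\le\eta^2/81$. The score of $\pi\in\Pi_j$ is the minimum of $\hat J_k(\pi)$ over the agents that resolve it, or one if there are none. Let $\Pi_{j+1}$ contain the $\lceil|\Pi_j|/2\rceil$ policies of highest score, and let $v_j$ be the lowest score among them.

**Output (server).** In each phase, the server records $B$ members of $\Pi_{j+1}$, with repetition allowed, such that every agent leaves at most $\ell-1$ of them unresolved. Such a list exists on the high-probability event used in the analysis. The output is the uniform mixture on the list from a phase with the largest $v_j$.

## 4 THEORETICAL ANALYSIS

We first treat a single Markov policy (Section 4.1) and then mixtures (Section 4.2). Section 5 describes the hard instances, and the appendices contain the proofs. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $K$.

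### 4.1 LINEAR SLOWDOWN FOR A SINGLE POLICY

**Theorem 1** (Cost of a Single Markov Policy)**.** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) Lower bound: If $K\ge4$, $A\ge4$, $\epsilon\le1/80$ and $S\ge C\log K\log\log K$, then*

$$n_1\ge c\,\frac{KS^2A}{\epsilon^2}.$$

*This holds even if success is required only on instances where $T=O(\log(KS))$, $V_{\rm rel}=V^\star$, and the uniform vector $\lambda$ attains the minimum in equation 1.*

*(ii) Upper bound: For all parameters, $n_1=\tilde O(KS^2A/\epsilon^2)$. If the server may give each agent its own behavior policy, then $\tilde O(S^2A/\epsilon^2)$ episodes per agent suffice.*

The upper bound simply serves the agents in turn. Result (i) shows that no broadcast algorithm improves on this by more than logarithmic factors in the worst case. In particular, the speedup in Corollary 1 of the AMPO paper cannot extend to general $\epsilon$-optimality guarantees for the worst-case return. Assuming strong duality does not change this conclusion.

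### 4.2 RANDOMIZATION–SCALABILITY TRADE-OFF

A uniform $B$-mixture can tolerate $\ell-1$ worthless components in each environment when $(\ell-1)/B<\epsilon$. This integer determines the dependence on $K$.

**Theorem 2** (Cost of a Mixture)**.** *Let $1\le\ell\le B$ be integers.*

*(i) Lower bound: If $\epsilon<\ell/B$, there is $C=C(B,\ell,\epsilon)$ such that, for $K\ge C$, $A\ge4$ and $S\ge C\log K\log\log K$,*

$$n_B\ge K^{1/\ell}\exp\big(-C\sqrt{\log K}\big).$$

*(ii) Upper bound: If $\eta=\epsilon-(\ell-1)/B>0$, broadcast halving gives*

$$n_B=\tilde O\Big(\frac B\ell\cdot\frac{K^{1/\ell}S^3A^2}{\eta^2}\Big).$$

**Corollary 1** (Exact Slowdown Exponent)**.** *Fix $B$ and $\epsilon\in(0,1)$ with $\epsilon B\notin\mathbb Z$. Let $K\to\infty$ with $S,A=K^{o(1)}$, $A\ge4$ and $S\ge C\log K\log\log K$, where $C=C(B,\epsilon)$ is sufficiently large. Then*

$$n_B=K^{1/\lceil\epsilon B\rceil+o(1)}.\tag{3}$$

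*In contrast, for any $K\ge2$, $S$, $A$ and $\epsilon$, if $B\ge2\lceil\log K\rceil/\epsilon$, then $n_B=\tilde O(S^3A^2/\epsilon^3)$.*

At accuracy $\epsilon=0.3$, for example, the exponent is $1$ for up to three components, $1/2$ for four to six, and $1/3$ for seven to nine. No fixed number of components removes the polynomial slowdown.

## 5 CONSTRUCTION OF THE HARD INSTANCES

Each instance has a winning chain and a losing chain, each with one state in every layer after the first. The only reward is $\gamma^{-(T-1)}$, received at the end of the winning chain. This is at most $e$ when $\gamma\ge1-1/T$. To *pay $p$* means to enter the winning chain with probability $p$ and the losing chain otherwise.

Every action $a$ carries two signs $x(a),x'(a)\in\{\pm1\}$, and all four pairs of signs occur.

### 5.1 A GATE THAT PENALIZES INDEPENDENT RANDOMIZATION

A gate with parameters $h\ge1$ and $d\ge2$ has states $g_{j,i}$ for $j\in[h]$ and $i\in[d]$, an *open* state $g_{h+1,1}$, and an *exit* state. It is entered at $g_{1,1}$. The states are common to all agents, while the transitions depend on an *address* $w\in\{\pm1\}^h$:

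- At $g_{j,1}$, an action with $x(a)=w_j$ leads to $g_{j+1,1}$. Any other action leads to $g_{j,2}$.
- At $g_{j,i}$ with $i\ge2$, an action with $x(a)=w_j$ pays $0$. Any other action leads to $g_{j,i+1}$ if $i<d$, and *skips* to the exit if $i=d$.

To make the gate layered, put $g_{j,i}$ at depth $j+i-2$ and the exit at depth $h+d$. Skips reach the exit through a shared chain of $h$ states at depths $d,\dots,h+d-1$.

**Lemma 1** (Gate Properties)**.**

*(a) The policy that plays sign $w_j$ at every $g_{j,i}$ opens the gate with address $w$ and skips the gate with any other address.*

*(b) For every Markov policy $\pi$, there is an address $\omega(\pi)$ whose gate is skipped with probability at most $h2^{-d}$.*

*(c) Fix a deterministic history-dependent policy and its history on entry. Exactly one address is opened. Over all addresses, there are at most $h$ possible histories at the exit.*

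Part (b) says that every Markov policy is exposed to some address. Part (c) limits how quickly the addresses can be inspected.

### 5.2 INSTANCES FOR THEOREM 1

Set $h=\lfloor\log_2K\rfloor-1$, $d=\lceil\log_2(12h)\rceil$, $\Delta=80\epsilon$ and $v=(9+\Delta)/10$. Let $q\ge4$ be a power of two. We use a bipartite multigraph with $q$ vertices on each side and an edge set $E$ of size $64q$. Write $e_1,e_2$ for the endpoints of an edge $e$. For $z\in\{\pm1\}^E$, define

$$Q_z(e,\sigma)=\frac{1+\Delta\sigma z_e}{2|E|}\quad(\sigma=\pm1),\qquad{\rm val}(z)=\max_{y\in\{\pm1\}^{2q}}\frac1{|E|}\sum_ez_ey_{e_1}y_{e_2}.$$

**Lemma 2** (Hidden Labeling)**.** *There are such a graph and distributions $\nu_0,\nu_1$, supported on $\{{\rm val}(z)\le1/4\}$ and $\{{\rm val}(z)=1\}$ respectively, with the following property. Draw $z$ from $\nu_0$ or $\nu_1$, and then draw $t_0=\lfloor q/(8\Delta^2)\rfloor$ independent samples from $Q_z$. The two resulting laws of the samples have total variation distance at most $1/4$.*

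There is one agent $(w,b)$ for each address $w$ and each sign $b$. Any remaining agents pay $v$ immediately. Agent $(w,b)$ proceeds as follows.

1. It starts in a gate with address $w$. The exit pays $v$.
2. The open state is the root of a binary tree with $q$ leaves, navigated by $x(a)$. An *arm* $\alpha$ is a triple of an address, a leaf and an action. Each arm has a vector $z^\alpha$. Pulling the arm leads to a state $(e,\sigma)\sim Q_{z^\alpha}$.
3. At $(e,\sigma)$, let the chosen action have signs $(x,x')$. With probability $1/5$, the environment pays $(1+\sigma xx')/2$. With probability $2/5$, it *audits* $x$: it moves to the vertex state $e_1$ if $x=b$, and pays $1$ otherwise. With probability $2/5$, it audits $x'$ in the same way using $e_2$.
4. A vertex state pays $\mathbf 1\{x(a)=b\}$.

The horizon is $O(h+d+\log q)$ and the number of states is $O(hd+q)$. The hypothesis on $S$ therefore permits $q=\Omega(S)$.

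### 5.3 INSTANCES FOR THEOREM 2

To defeat $\ell$ components at once, an environment has $\ell$ gates in series. Many agents now share each address, so the server could pool their rare openings. The following priors make this pooling uninformative.

**Lemma 3** (Matching Moments)**.** *For $\eta\in(0,1)$ and an integer $t_0\ge1$, there are distributions $\xi_0,\xi_1$ on $[0,1]$ with equal moments up to degree $t_0$, such that $\xi_1$ is supported on $[1-\eta,1]$ and $\xi_0(\{0\})\ge f:=(\eta/(2e))^{t_0}$.*

For this construction, set

$$\eta=\tfrac13\big(\tfrac\ell B-\epsilon\big),\quad t_0=\lceil\sqrt{\log K}\rceil,\quad Z=\lceil f^{-\ell}\log(20K)\rceil,\quad h=\Big\lfloor\frac{\log_2(K/Z)}\ell\Big\rfloor,\quad d=\Big\lceil\log_2\frac h\eta\Big\rceil.$$

Each tuple of addresses $(w^1,\dots,w^\ell)$ is assigned to $Z$ agents, which is possible because $2^{h\ell}Z\le K$. Any remaining agents pay $1$ immediately.

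An agent $k$ with this tuple has address $w^i$ in gate $i$. Opening gate $i$ pays a parameter $p_{k,i}\in[0,1]$. The exit of gate $i$ is the entry of gate $i+1$, and the last exit pays $1$. For fixed $B,\ell,\epsilon$, the instance has $O(\log K\log\log K)$ states and horizon $O(\log K)$.

## 6 CONCLUSION

In layered tabular FRL with at least $C\log K\log\log K$ states, learning a near-optimal worst-case Markov policy from a common broadcast can cost each agent a number of episodes linear in $K$. Under the conditions of Corollary 1, a mixture of $B$ policies reduces the exponent to exactly $1/\lceil\epsilon B\rceil$. Changes to the server's update rule cannot avoid these bounds, whereas agent-specific exploration or logarithmically many components can.

The hard instances are strongly heterogeneous and make no prediction about mild perturbations of one physical parameter. The dependence on heterogeneity, the exponent at integer values of $\epsilon B$, and the optimal powers of $S$ and $A$ for mixtures remain open.

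## A PROOF OF PROPOSITION 1

The empirical distribution $\hat P$ of $j$ independent samples from a distribution $P$ on at most $S$ points satisfies

$$\Pr\big({\rm KL}(\hat P\|P)>x\big)\le(j+1)^Se^{-jx}$$

(Cover & Thomas, 2006, Theorem 11.2.1). Generate the successive transitions from each pair $(k,c)$ in advance. Apply this bound with $x=\beta/(2j)$, and take a union bound over $k$, $c$ and $j\le n$. The total failure probability is at most $1/10$. We work on the complementary event, fix a time and an agent, and drop the index $k$.

Let $\phi(c)=\sum_{s'}\sqrt{P(s'\mid c)\hat P(s'\mid c)}$. Since $1-\phi\le{\rm KL}/2$, we have $1-\phi(c)\le\beta/(4n(c))$ at visited pairs. Hence, at all pairs,

$$(1-u(c))(1-\phi(c))\le u(c)/4.\tag{4}$$

Fix $\pi$, and stop the trajectory with probability $u(c)$ whenever it reaches a pair $c$ outside the last layer. Let $\mathsf P,\hat{\mathsf P}$ be the laws of the possibly stopped trajectory under the two kernels. Their stopping probabilities are $U=U(\pi)$ and $\hat U=\hat U(\pi)$.

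For a prefix $\tau=(s_0,a_0,\dots,s_t,a_t)$ with last pair $c_\tau$, let $p(\tau),\hat p(\tau)$ be its probabilities of being reached. Let $F_t$ be the sum of $\sqrt{p(\tau)\hat p(\tau)}$ over prefixes ending in layer $t$. Then $F_0=1$, and $F_{t+1}$ is the same sum as $F_t$ with each term multiplied by $(1-u(c_\tau))\phi(c_\tau)$. The affinity $\Phi=\sum\sqrt{\mathsf P\hat{\mathsf P}}$ satisfies

$$\Phi=F_{T-1}+\sum_\tau\sqrt{p(\tau)\hat p(\tau)}\,u(c_\tau),$$

where $\tau$ ranges over prefixes ending before the last layer. Telescoping, equation 4 and the Cauchy–Schwarz inequality give

$$1-\Phi=\sum_\tau\sqrt{p(\tau)\hat p(\tau)}\,(1-u(c_\tau))(1-\phi(c_\tau))\le\tfrac14\sqrt{U\hat U}.$$

On the other hand, restricting $2(1-\Phi)=\sum(\sqrt{\mathsf P}-\sqrt{\hat{\mathsf P}})^2$ to stopped trajectories gives $2(1-\Phi)\ge(\sqrt U-\sqrt{\hat U})^2$. Thus $U+\hat U\le\frac52\sqrt{U\hat U}$, which is the first claim.

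It follows that ${\rm TV}(\mathsf P,\hat{\mathsf P})\le\sqrt{2(1-\Phi)}\le\sqrt{\hat U}$. Assigning return zero to stopped trajectories lowers $J$ by an amount in $[0,U]$, and lowers $\hat J$ by an amount in $[0,\hat U]$. Since $U,\hat U\le1$,

$$|J-\hat J|\le\sqrt{\hat U}+\max\{U,\hat U\}\le3\sqrt{\hat U}.\qquad\blacksquare$$

## B PROOF OF THEOREM 1

### B.1 PROOF OF LEMMA 1

For (a), consider an address $w'\ne w$ and the first coordinate $j$ where they differ. The policy reaches $g_{j,1}$ and plays $-w'_j$ at all $d$ states of that level, so it skips. With address $w$, it reaches the open state.

For (b), let $\kappa_j^\pm=\prod_{i=1}^d\pi(x(a)=\pm1\mid g_{j,i})$. Then $\kappa_j^+\kappa_j^-\le4^{-d}$. Choose $\omega_j$, with a fixed rule for ties, so that $\kappa_j^{-\omega_j}\le2^{-d}$. A skip at level $j$ requires the sign $-\omega_j$ at all $d$ states. Summing over $j$ proves the claim.

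For (c), the entry history determines the actions along $g_{1,1},\dots,g_{h,1}$. Their signs form the only address that opens. A history ending at the exit is determined by the level at which it leaves this path. ∎

### B.2 PROOF OF LEMMA 2

For any graph and uniformly random $z$, Hoeffding's inequality gives

$$\Pr({\rm val}(z)>1/4)\le2^{2q}e^{-|E|/32}=(2/e)^{2q}<0.09.$$

Let $\nu_0$ be the uniform law conditioned on ${\rm val}(z)\le1/4$. Let $\nu_1$ be the law of $z_e=y_{e_1}y_{e_2}$ for uniform $y$. It suffices to find a graph for which the sample laws under $\nu_1$ and under uniform $z$ are within $0.1$ in total variation.

Choose all endpoints independently and uniformly from their respective sides. Condition on the sequence of sampled edge indices, whose law depends on neither $z$ nor the graph. Let $t_e$ be the multiplicity of $e$. Let $f_e^\pm$ be the law of its observed signs given $z_e=\pm1$, and put $\psi_e=(f_e^+-f_e^-)/(f_e^++f_e^-)$.

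Under uniform $z$, the $\psi_e$ are independent and centered. Their variances $\zeta_e\le1$ satisfy

$$\zeta_e=\sum\frac{(f_e^+-f_e^-)^2}{2(f_e^++f_e^-)}\le\sum\Big(\sqrt{f_e^+}-\sqrt{f_e^-}\Big)^2=2\big(1-(1-\Delta^2)^{t_e/2}\big)\le2t_e\Delta^2.$$

Hence $\zeta:=\sum_e\zeta_e\le q/4$. The likelihood ratio of the two sample laws is $\mathbb E_y\prod_e(1+y_{e_1}y_{e_2}\psi_e)$. The coordinatewise product of two independent copies of $y$ is uniform, so the second moment of this ratio is

$$1+\chi^2=\mathbb E_y\prod_e(1+\zeta_ey_{e_1}y_{e_2}).$$

Let $\bar y_1,\bar y_2$ be the averages of $y$ on the two sides. Averaging over the graph gives

$$\mathbb E_y\prod_e(1+\zeta_e\bar y_1\bar y_2)\le\mathbb Ee^{\zeta\bar y_1\bar y_2}\le\mathbb Ee^{\zeta^2\bar y_1^2/(2q)}\le\mathbb Ee^{q\bar y_1^2/32}\le(1-1/16)^{-1/2}<1.04.$$

Here we used that $X=\sqrt q\,\bar y_i$ is $1$-subgaussian, and consequently $\mathbb Ee^{sX^2/2}\le(1-s)^{-1/2}$ for $0\le s<1$. Now average over the edge indices. Some graph has unconditional divergence $\chi^2<0.04$, and therefore ${\rm TV}\le\frac12\sqrt{\chi^2}<0.1$. ∎

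### B.3 LOWER BOUND

Under $\mathbb P_0$, draw all vectors $z^\alpha$ independently from $\nu_0$. Under $\mathbb P_\alpha$, draw the vector of arm $\alpha$ from $\nu_1$ instead.

We first bound the payoff of an arm, averaged over $b=\pm1$. Consider a deterministic Markov policy, and let $y$ record its signs at the vertex states. If its signs at $(e,\sigma)$ are $(y_{e_1},y_{e_2})$, all audits pay one. Both agents then receive $4/5+(1+\sigma y_{e_1}y_{e_2})/10$. Otherwise, at least one audit pays zero for one value of $b$, so the average payoff is at most $1-\frac25\cdot\frac12=\frac45$. The average payoff after pulling an arm with vector $z$ is therefore at most

$$\frac{9+\Delta\,{\rm val}(z)}{10}.\tag{5}$$

The same bound holds for stochastic Markov policies. Indeed, no state is visited twice, so their actions can be drawn independently in advance.

Fix an instance in the support of $\mathbb P_\alpha$. Consider the policy that follows the address, leaf and action of $\alpha$, and then uses a labeling $y$ attaining ${\rm val}(z^\alpha)=1$ at both the edge and the vertex states. By Lemma 1(a), it earns exactly $v$ in every environment. By equation 5, no policy earns more than $v$ on average over a pair $(w,\pm1)$, and hence none does on average over all agents. Thus $V^\star=V_{\rm rel}=v$, and uniform weights are optimal.

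Let $\rho_{\alpha'}(\pi)$ be the probability that $\pi$ pulls an arm $\alpha'$ in an environment with that arm's address. Lemma 1(c) implies $\sum_{\alpha'}\rho_{\alpha'}(\pi)=1$. Suppose that $\pi$ is $\epsilon$-optimal, and consider the two agents with address $\omega(\pi)$. They skip with probability at most $1/12$, and pull $\alpha$ with probability at most $\rho_\alpha(\pi)$. Every other outcome has average payoff at most $v-3\Delta/40=v-6\epsilon$. Therefore

$$\epsilon\ge6\epsilon\Big(\frac{11}{12}-\rho_\alpha(\pi)\Big),\qquad\text{so}\qquad\rho_\alpha(\pi)\ge\frac34.\tag{6}$$

Now consider a successful algorithm with output $\hat\pi$. Let $G_\alpha$ be the event that arm $\alpha$ is pulled more than $t_0$ times or that $\rho_\alpha(\hat\pi)>1/2$. By equation 6, $\mathbb P_\alpha(G_\alpha)\ge2/3$.

Generate each arm's samples in advance. The event $G_\alpha$ is determined by the first $t_0$ samples of $\alpha$, together with independent randomness whose law is the same under $\mathbb P_0$ and $\mathbb P_\alpha$. Lemma 2 thus gives $\mathbb P_0(G_\alpha)\ge5/12$.

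Every behavior policy is a mixture of deterministic history-dependent policies. By Lemma 1(c), the expected number of pulls in one step, summed over all agents, is two. Also, at most one arm has $\rho_\alpha(\hat\pi)>1/2$. Summing over the $2^hqA\ge32$ arms yields

$$\frac5{12}\,2^hqA\le1+\frac{2n}{t_0+1}.$$

Hence $n\ge2^hqA(t_0+1)/6\ge2^hq^2A/(48\Delta^2)$. Since $2^h>K/4$, $q=\Omega(S)$ and $\Delta=80\epsilon$, claim (i) follows.

### B.4 UPPER BOUND

For adapted variables $X_m\in[0,1]$ and $x>0$, with probability at least $1-e^{-x}$,

$$\sum_m\mathbb E[X_m\mid\text{past}]\le2\sum_mX_m+2x.\tag{7}$$

This follows from Markov's inequality and the bound $\mathbb E[e^{-X_m}\mid\text{past}]\le e^{-\mathbb E[X_m\mid\text{past}]/2}$.

Serve each agent for $n_0$ steps, so that $n=Kn_0$. While serving agent $k$, broadcast a Markov policy $\pi_m$ maximizing the current $\hat U_k$. Write $U_{k,m}$ for $U_k$ just before step $m$. The function $U_k$ can only decrease as the counts grow. On the event of Proposition 1, its final value therefore satisfies

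$$\max_\pi U_k(\pi)\le16\,U_{k,m}(\pi_m)$$

for each of these $n_0$ steps.

Let $X_m$ be the bracketed quantity in equation 2, evaluated on agent $k$'s trajectory at step $m$. Its conditional mean is $U_{k,m}(\pi_m)$. It is at most the sum of $u_k(c)$ over the visited pairs, so

$$\sum_mX_m\le SA\big(1+\beta(1+\log n)\big).$$

Apply equation 7 to each agent with $x=\log(10K)$. With overall probability at least $4/5$, we obtain $\max_{k,\pi}U_k(\pi)=O(SA\beta\log(n+1)/n_0)$. For a suitable $n_0=\tilde O(S^2A/\epsilon^2)$, this is at most $\epsilon^2/144$. Proposition 1 then gives $|\hat J_k(\pi)-J_k(\pi)|\le\epsilon/2$ for all $k$ and $\pi$. A maximizer of $\min_k\hat J_k$ is thus $\epsilon$-optimal.

With agent-specific behavior policies, the $K$ explorations run simultaneously in $n_0$ steps. This proves claim (ii). ∎

## C PROOF OF THEOREM 2

### C.1 LOWER BOUND

**Proof of Lemma 3.** Take the nodes $x_j=1-\eta j/t_0$ for $0\le j\le t_0$. Let $a_j$ be the value at zero of the $j$th Lagrange basis polynomial. Every polynomial $g$ of degree at most $t_0$ satisfies $g(0)=\sum_ja_jg(x_j)$, and

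$$\sum_j|a_j|\le\sum_j\frac{(t_0/\eta)^{t_0}}{j!\,(t_0-j)!}=\frac{(2t_0/\eta)^{t_0}}{t_0!}\le\frac1f.$$

Put $W=\sum_ja_j^+=1+\sum_ja_j^-$. The distributions $\xi_1=W^{-1}\sum_ja_j^+\delta_{x_j}$ and $\xi_0=W^{-1}(\delta_0+\sum_ja_j^-\delta_{x_j})$ have the stated properties. ∎

We now use the instances and parameters of Section 5.3, with $K$ sufficiently large. Under $\mathbb P_0$, draw all $p_{k,i}$ independently from $\xi_0$. Under $\mathbb P_w$, use $\xi_1$ instead for every pair $(k,i)$ whose gate has address $w$. Lemma 1(a) gives $V^\star\ge1-\eta$ under $\mathbb P_w$, by playing $w$ in every gate.

**A successful output identifies $w$ up to a short list.** Let $\pi_1,\dots,\pi_\ell$ be the heaviest components of the output, adding components of weight zero if necessary. Their total weight is at least $\ell/B$. Let $\omega^i$ be the address that Lemma 1(b) assigns to $\pi_i$ in gate $i$.

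Under $\mathbb P_w$, every address tuple avoiding $w$ has an agent with $p_{k,1}=\dots=p_{k,\ell}=0$, except on an event of probability at most

$$2^{h\ell}(1-f^\ell)^Z\le1/20.$$

Outside that event, suppose that $w\notin\{\omega^1,\dots,\omega^\ell\}$, and take such an agent for the tuple $(\omega^1,\dots,\omega^\ell)$. It earns a reward only by skipping every gate. Each $\pi_i$ therefore earns at most $h2^{-d}\le\eta$, and the mixture earns at most

$$1-\frac\ell B+\eta=1-\epsilon-2\eta<V^\star-\epsilon.$$

Let $H_w$ be the event that $w\in\{\omega^1,\dots,\omega^\ell\}$ or that some pair $(k,i)$ with address $w$ is opened more than $t_0$ times. We have shown that a successful algorithm satisfies

$$\mathbb P_w(H_w)\ge\frac23-\frac1{20}.\tag{8}$$

**Pooling rare openings reveals nothing.** Fix the server's random seed. Given the parameters $p_{k,i}$, the probability of a complete transcript is a factor independent of them, multiplied by

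$$\prod_{k,i}p_{k,i}^{\,n^+_{k,i}}(1-p_{k,i})^{n^-_{k,i}}.$$

Here $n^+_{k,i}$ and $n^-_{k,i}$ count the wins and losses after opening that gate. For a transcript outside $H_w$, every factor with address $w$ has degree at most $t_0$. By independence and Lemma 3, the transcript has the same probability under $\mathbb P_0$ and $\mathbb P_w$. Hence

$$\mathbb P_0(H_w)=\mathbb P_w(H_w).\tag{9}$$

**Few addresses are opened repeatedly by one agent.** Let $o_m(w)$ be the largest probability, over pairs $(k,i)$ with address $w$, that the behavior policy of step $m$ opens that pair. This quantity depends only on the behavior policy, so it is known before step $m$.

By Lemma 1(c), a deterministic behavior policy has at most $h^{i-1}$ possible entry histories at gate $i$. It therefore opens at most $\ell h^{\ell-1}$ distinct addresses over all agents and gates. Averaging over deterministic policies gives, for every behavior policy,

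$$\sum_wo_m(w)\le\ell h^{\ell-1}.$$

Set $\theta=(20\ell K)^{-1/(t_0+1)}$, and call $w$ *heavy* if $\sum_{m\le n}o_m(w)>\theta$. There are at most $n\ell h^{\ell-1}/\theta$ heavy addresses.

Fix a pair $(k,i)$ with address $w$, and count only its openings at steps $m$ with $\sum_{m'\le m}o_{m'}(w)\le\theta$. Initially, and conditionally on the past after each counted opening, the probability of a further counted opening is at most $\theta$. So more than $t_0$ counted openings occur with probability at most $\theta^{t_0+1}$. If $w$ is not heavy, all openings are counted.

There are at most $\ell K$ pairs. With probability at least $19/20$, every pair opened more than $t_0$ times therefore has a heavy address. Consequently,

$$2^{-h}\sum_w\mathbb P_0(H_w)\le\frac\ell{2^h}+\frac{n\ell h^{\ell-1}}{\theta\,2^h}+\frac1{20}.$$

For large $K$ we have $\ell2^{-h}\le1/15$. Equations 8 and 9 then give

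$$n\ge\frac{\theta\,2^h}{2\ell h^{\ell-1}}.$$

Finally, $2^h\ge(K/Z)^{1/\ell}/2$. For fixed $B,\ell,\epsilon$, each of $Z$, $1/\theta$ and $h^{\ell-1}$ is $\exp(O(\sqrt{\log K}))$. This proves claim (i).

### C.2 UPPER BOUND

Here $\eta=\epsilon-(\ell-1)/B$. Put

$$p=\frac{\ell}{2eB}\,(2K)^{-1/\ell},$$

and choose $n_0\ge1296\,SA\beta/(p\eta^2)$, where $\beta$ is defined using $n=Ln_0$. This is possible with $n_0=\tilde O(S^2A/(p\eta^2))$. Since $L=O(SA\log(3SA/\eta))$, the total number of steps is as claimed.

**Each agent resolves almost every candidate.** In phase $j$, let $\bar d_k(c)$ be agent $k$'s probability of visiting $c$, averaged over $\pi\in\Pi_j$. Apply equation 7 with $x=\beta$ to the visit indicators, and take a union bound over phases, agents and pairs. With probability at least $9/10$, at the end of every phase,

$$n_0\bar d_k(c)\le2n_k(c)+2\beta,\qquad\text{and hence}\qquad n_0\bar d_k(c)u_k(c)\le4\beta.$$

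This event and that of Proposition 1 hold together with probability at least $4/5$. On their intersection,

$$\frac1{|\Pi_j|}\sum_{\pi\in\Pi_j}\hat U_k(\pi)\le4\sum_c\bar d_k(c)u_k(c)\le\frac{16SA\beta}{n_0}\le\frac{p\eta^2}{81}.$$

Each agent thus leaves at most a fraction $p$ of $\Pi_j$ unresolved, and at most a fraction $2p$ of $\Pi_{j+1}$.

**The required list exists.** Draw $B$ policies independently and uniformly from $\Pi_{j+1}$. The probability that some agent leaves at least $\ell$ of them unresolved is at most

$$K\binom B\ell(2p)^\ell\le K\Big(\frac{2peB}\ell\Big)^\ell=\frac12.$$

The server can therefore find a valid list without further samples. Let $\mu_j$ be its uniform mixture. A component resolved by agent $k$ has $J_k\ge v_j-\eta/3$. The other components have nonnegative returns, and $v_j\le1$. Hence

$$\min_kJ_k(\mu_j)\ge v_j-\frac\eta3-\frac{\ell-1}B.\tag{10}$$

**Some phase has a high threshold.** Round an optimal Markov policy to $\pi^\circ\in\Pi_1$, changing its action distribution by at most $\eta/(3S)$ in total variation at each state. Since $T\le S$, a coupling gives $\min_kJ_k(\pi^\circ)\ge V^\star-\eta/3$. While $\pi^\circ$ is a candidate, its score is therefore at least $V^\star-2\eta/3$.

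If $\pi^\circ$ is eliminated in phase $j$, then $v_j$ is at least its score. Otherwise $\Pi_{L+1}=\{\pi^\circ\}$, and $v_L$ equals its score. In both cases $\max_jv_j\ge V^\star-2\eta/3$. By equation 10, the output is $\epsilon$-optimal, which proves claim (ii). ∎

## D PROOF OF COROLLARY 1

If $\epsilon B\notin\mathbb Z$, then $\ell=\lceil\epsilon B\rceil$ lies in $[B]$ and satisfies $(\ell-1)/B<\epsilon<\ell/B$. Both parts of Theorem 2 apply, and all factors other than $K^{1/\ell}$ are $K^{o(1)}$. This gives equation 3.

For the last claim, $n_B$ is nonincreasing in $B$, so it suffices to take $\ell=\lceil\log K\rceil$ and $B=\lceil2\ell/\epsilon\rceil$. Then $K^{1/\ell}\le e$, $B/\ell\le3/\epsilon$ and $\eta\ge\epsilon/2$. Theorem 2(ii) gives $n_B=\tilde O(S^3A^2/\epsilon^3)$. ∎
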